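\documentclass[10pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{Thm}{Theorem}
\newtheorem{Lem}{Lemma}
\newtheorem{Coro}{Corollary}
\newtheorem{Prop}{Proposition}
\theoremstyle{definition}
\newtheorem{Algo}{Algorithm}
\newtheorem{Rem}{Remark}
\newcommand{\PP}{\mathbb P}
\newcommand{\E}{\mathbb E}
\newcommand{\X}{\mathcal X}
\newcommand{\G}{\mathcal G}
\newcommand{\TV}[1]{\left\|#1\right\|_{\rm TV}}
\newcommand{\wt}{\widetilde}
\newcommand{\wh}{\widehat}

\begin{document}\sloppy

\title{The Optimal Convergence Rate of Samplers\\ Driven by Auxiliary Chains}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Importance resampling MCMC passes samples in one direction along a ladder of distributions. Atchad\'e and Wang showed that its error is in general of order at least $1/n$. We find the best rate that any sampler can obtain from the same kernels and weights. Suppose that the ladder has $m$ levels, that the auxiliary chain has mixing time $\tau$, and that expected cumulative weights are at most $B$. The minimax total variation error after $n$ Markov transitions then lies between $ce^{-Cn/T}$ and $Cme^{-cn/T}$, where $T=B(\tau+m^2)$ and $c,C$ are universal. The lower bound holds for every algorithm that uses the kernels by simulation, including parallel tempering and particle MCMC. The upper bound is attained by a one-way resampling scheme that needs no normalizing constants. In the worst case, therefore, feedback between levels improves the exponent by at most a constant factor.
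\medskip

\noindent{\it MSC2020 subject classifications:} Primary 65C05, 65C40; Secondary 60J05, 60J80.
\end{abstract}

\section{Introduction}

A multimodal distribution $\pi$ is often sampled with the help of a ladder $\pi_0,\dots,\pi_m=\pi$. A Markov kernel is available at each level, but only the one at level $0$ mixes well. In parallel tempering the levels exchange states in both directions. In importance resampling MCMC (IRMCMC) \cite{A09} and the equi-energy sampler \cite{KZW}, the interaction goes one way: each level reuses the output of the previous level and has no effect on it.

Atchad\'e and Wang \cite{AW} studied the burn-in of these one-way samplers. They proved that IRMCMC has total variation error $O(1/n)$, with a matching example. They obtained $O((\log n)^{m-1}/n)$ for $m$ levels, and a bound $O(n^{-1/2})$ for interacting tempering. They took these results as a warning that samplers built on auxiliary chains tend to need a longer burn-in than ordinary, geometrically ergodic chains. This leaves a basic question open. Is slow convergence the price of one-way interaction, and how fast can any sampler converge on a given class of ladders?

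We answer this question in the minimax sense. Let $\tau$ bound the mixing time of the auxiliary chain, and let $B$ bound the expected product of the normalized weights along the ladder (Assumptions A1 and A2 below). Let $\mathcal R_n$ be the smallest worst-case total variation error of a sampler that makes $n$ Markov transitions in all. Theorems~\ref{thm:upper} and~\ref{thm:lower} show that, for $B\ge8$,
\begin{equation}\label{eq:main}
c\,e^{-Cn/T}\ \le\ \mathcal R_n\ \le\ C\,m\,e^{-cn/T},\qquad T=B(\tau+m^2).
\end{equation}
So for $\delta\le c/m$, the optimal burn-in for accuracy $\delta$ is of exact order
\[
B(\tau+m^2)\log(1/\delta).
\]
The lower bound allows arbitrary interaction between levels, while the upper bound is attained by a one-way sampler. The rate $1/n$ thus comes from the resampling rule of IRMCMC, and it can be removed without changing the auxiliary chain or the kernels. Theorem~\ref{thm:modes} shows that the factors $B$, $m^2$ and $\log(1/\delta)$ still multiply, up to $\log^2B$, on an ordinary geometric temperature ladder with weights at most $2$ and perfect mixing within modes.

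Several earlier results are close to parts of this one. For one level, the importance Markov chain of Andral, Douc, Marival and Robert \cite{ADMR} repeats each auxiliary state a random number of times. They prove that it is geometrically ergodic and contrast this with the $1/n$ error of resampling. Our scheme extends their construction to many levels, and adds a random reading position that yields the optimal rate. For independent proposals, exponentially small bias is obtained in \cite{BR}. Empirical averages of multi-level interacting samplers are analyzed in \cite{DMD}. Bounds polynomial in $1/\delta$ for sequential Monte Carlo (SMC) on multimodal targets are given in \cite{Sch,MS}.

When $\pi_0$ can be sampled exactly, the cost $O(Bm^2\log(1/\delta))$ is already achieved by iterated conditional SMC \cite{ALV}; see also \cite{LDL} for perfect simulation. These methods feed the last level back into the first. Golowich et al.\ \cite{G} place SMC inside a rejection loop, with $O(m\log(m/\delta))$ particles and $O(\log(1/\delta))$ repetitions. They also show that myopic particle filters need order $\log m/\log\log m$ particles, and they leave open the gap between this and their polynomial upper bound. For kernels that are accessed by simulation, our lower bounds give order $m$ particles (Remark~\ref{rem:pf}). Other lower bounds concern particular adaptive samplers \cite{SW} or the estimation of normalizing constants \cite{Ko}.

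The proofs use three known ideas. The first is branching with preset offspring rates, as in \cite{AV}. The second is that repeated or smooth averaging accelerates ergodic convergence \cite{LW,DY}. The third is the link between fast simulation and analyticity, familiar from Bernoulli factories \cite{NP}.

Section~\ref{sec:upper} describes the sampler and proves the upper bound. Section~\ref{sec:lower} proves the lower bounds.

\subsection{Notation}\label{sec:notation}

Let $\X$ be a Polish space. We write $\TV{\mu-\nu}=\sup_A|\mu(A)-\nu(A)|$, $|f|_\infty=\sup|f|$ and ${\rm osc}(f)=\sup f-\inf f$. The law of $X$ is $\mathcal L_X$. Except in Section~\ref{sec:geo}, $c$ and $C$ denote positive universal constants whose values may vary.

A {\it ladder} consists of probability measures $\pi_0,\dots,\pi_m=\pi$, Markov kernels $P_0,\dots,P_m$ and weights $w_1,\dots,w_m\ge0$, with $m\geq1$, such that
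\[
\pi_0P_0=\pi_0,\qquad \pi_\ell=\pi_{\ell-1}Q_\ell,\qquad\text{where }Q_\ell(x,dy)=w_\ell(x)P_\ell(x,dy).
\]
The main case is $w_\ell=d\pi_\ell/d\pi_{\ell-1}$ and $\pi_\ell P_\ell=\pi_\ell$. For $0\le\ell\le k\le m$ put
\[
h_{\ell,k}=Q_{\ell+1}\cdots Q_k1,\qquad h_{k,k}=1 .
\]
Then $\pi_\ell(h_{\ell,k})=1$.

A {\it sampler} is given a starting state $y_0$ and functions $\wt w_\ell$, which are unknown positive multiples of $w_\ell$. It may evaluate them freely. A {\it step} is one draw from $P_\ell(x,\cdot)$, where $\ell$ and $x\in\X$ may depend on all earlier draws and on independent randomness. The sampler has no other access to the kernels or the measures. A sampler with {\it budget} $n$ makes at most $n$ steps and returns a point of $\X$. It is {\it one-way} if the draws at each level are made without using draws from later levels.

This model covers IRMCMC, the equi-energy sampler, parallel tempering, SMC, conditional SMC, and simulated tempering with estimated normalizing constants. It excludes methods that use the internal structure of the kernels.

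\section{Order-preserving resampling}\label{sec:upper}

IRMCMC resamples from the self-normalized weighted empirical measure. The random denominator in general causes a bias of order $1/n$, even for independent auxiliary samples, so discarding an initial segment does not help. We take the denominators from a separate pilot run. We also keep the resampled points in their original order, so that they form a function of a Markov chain.

\begin{Algo}\label{algo}
Let $n\ge36m$, $N=\lfloor n/(6m)\rfloor$ and $a_0=\lfloor N/6\rfloor$. Choose $r\ge0$ and positive integers $a_1,\dots,a_r$ with sum at most $N/6$.
\begin{enumerate}
\item Run $P_0$ from $y_0$ for $2Nm$ steps, and let $Y_i$ be the state after $im$ steps. At level $0$, the {\it pilot} is $(Y_1,\dots,Y_N)$ and the {\it list} is $(Y_{N+1},\dots,Y_{2N})$.
\item For $\ell=1,\dots,m$, let $\bar w_\ell$ be the average of $\wt w_\ell$ over the pilot at level $\ell-1$.
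\begin{enumerate}
\item Pick $N$ points independently from that pilot, with probabilities proportional to $\wt w_\ell$, and move each by $P_\ell$. They form the pilot at level $\ell$.
\item For each entry $x$ of the list, draw an independent Poisson number with mean $\wt w_\ell(x)/\bar w_\ell$. Replace $x$, in place, by that many independent draws from $P_\ell(x,\cdot)$. This gives the list at level $\ell$.
\end{enumerate}
\item Let $\zeta_1,\zeta_2,\dots$ be the list at level $m$. Let $J=1+U_0+\dots+U_r$, where the $U_i$ are independent of each other and of the run, and $U_i$ is uniform on $\{0,\dots,a_i-1\}$. Return a draw from
\[
\wh\theta_n=\sum_j\PP(J=j)\,\delta_{\zeta_j}.
\]
\end{enumerate}
The run is {\it aborted}, with $\wh\theta_n=\delta_{y_0}$, if some $\bar w_\ell=0$, if a list would have more than $3N$ entries, or if the last list has fewer than $N/3$ entries. For $n<36m$ we also set $\wh\theta_n=\delta_{y_0}$.
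\end{Algo}

Since $J\le N/3$, the measure $\wh\theta_n$ is well defined. The algorithm is one-way and makes at most $6Nm\le n$ steps. Its output has law $\E\wh\theta_n$.

\subsection{Convergence rate}

The parameters in \eqref{eq:main} are defined by two assumptions.
\begin{itemize}
\item[\bf A1] For an integer $\tau\ge1$, $\ \sup_{y,y'}\TV{P_0^\tau(y,\cdot)-P_0^\tau(y',\cdot)}\le1/2$.
\item[\bf A2] For all $0\le\ell\le k\le m$, $\ |h_{\ell,k}|_\infty\le B$.
\end{itemize}
Assumption A1 is relaxed to geometric ergodicity in Section~\ref{sec:geo}. Conditions like A2 are standard for SMC \cite{ALV}. For $m=1$ it is the bounded-weight assumption of \cite{AW}. It always holds with $B=\prod_\ell|w_\ell|_\infty$, with no ergodicity of $P_1,\dots,P_m$. Local mixing gives a much smaller value.

\begin{Rem}\label{rem:local}
Suppose that $|w_\ell|_\infty\le W$ and that, for some $\kappa\geq1$,
\begin{equation}\label{eq:local}
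P_\ell(x,A)\le\kappa\,\pi_\ell(A)+\frac1{2W}\qquad\text{for all }x,\ A\text{ and }\ell\ge1 .
\end{equation}
Then A2 holds with $B=2W\kappa$, whatever $m$ is. Indeed, let $0\le g\le B$ and $\pi_\ell(g)=1$. Integrating \eqref{eq:local} over the level sets of $g$ gives $P_\ell g\le2\kappa$, so $Q_\ell g\le B$. Backward induction on $\ell$ then bounds $h_{\ell,k}$.

Condition \eqref{eq:local} does not require moves between modes. It holds if every mode has $\pi_\ell$-mass at least $1/\kappa$ and $P_\ell(x,\cdot)$ is within $1/(2W)$ of a mixture of the restrictions of $\pi_\ell$ to the modes. One takes for $P_\ell$ a suitable power of a local kernel.
\end{Rem}

\begin{Thm}\label{thm:upper}
Assume A1 and A2, and let $T=B(\tau+m^2)$. For every $y_0$, Algorithm~\ref{algo} satisfies
\begin{equation}\label{eq:bias}
\TV{\E\wh\theta_n-\pi}\le Cme^{-cn/T}+C\prod_{i=1}^r\min\Big\{1,\frac{CT}{ma_i}\Big\}.
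\end{equation}
Moreover, for every bounded measurable $f$,
\begin{equation}\label{eq:mse}
\E\big(\wh\theta_n(f)-\pi(f)\big)^2\le C|f|_\infty^2\Big(\frac Tn+me^{-cn/T}\Big).
\end{equation}
\end{Thm}

The proof is in Section~\ref{sec:proof}. We first choose the widths $a_i$. By {\it equal widths} we mean $a_1=\dots=a_r=\lfloor N/(6r)\rfloor$.

\begin{Coro}\label{coro:rate}
Assume A1 and A2, and write $e_n=\|\E\wh\theta_n-\pi\|_{\rm TV}$.
\begin{enumerate}
\item[(i)] Let $\delta\le1/2$, and take $r=\lceil\log(1/\delta)\rceil$ equal widths. Then $e_n\le\delta$ for all $n\ge CT\log(m/\delta)$.
\item[(ii)] Let $T'\ge T$, and take $r=\lfloor c_*n/T'\rfloor$ equal widths, where $c_*$ is a small universal constant. Then $e_n\le Cme^{-cn/T'}$.
\item[(iii)] Take $a_i=\lfloor N/(24\,i\log^2(i+1))\rfloor$ for all $i\ge1$ for which this is positive. Then $e_n\le Cm\exp\{-cx/\log^2(2+x)\}$, where $x=n/T$.
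\end{enumerate}
\end{Coro}

\begin{proof}
In (i) and (ii) we have $N\ge6r$, so $a_i\ge n/(144mr)$. The last term of \eqref{eq:bias} is then at most $C(CrT/n)^r$, and both claims follow. In (iii) the widths are admissible because $\sum_{i\ge1}1/(i\log^2(i+1))<4$. Each $i\le cx/\log^2(2+x)$ contributes a factor at most $1/2$. When $n/T'$ in (ii), or $x$ in (iii), is bounded, the claim holds by enlarging $C$.
\end{proof}

Part (ii) with $T'=T$ is the upper bound in \eqref{eq:main}. Part (i) reaches the optimal burn-in without knowledge of $B$ or $\tau$. Part (iii) has no tuning parameter at all.

The scheme can replace the resampling step of IRMCMC. Run Algorithm~\ref{algo} in the background with budgets $2,4,8,\dots$, at one step per round, with each run continuing the same auxiliary chain. Fix $\epsilon\in(0,1)$ and any kernel $P$ with $\pi P=\pi$. At round $t$, draw $X_t$ from $P(X_{t-1},\cdot)$ with probability $1-\epsilon$. Otherwise draw it from the last completed $\wh\theta_n$, or from $\delta_{y_0}$ if there is none.

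\begin{Coro}\label{coro:chain}
With the widths of Corollary~\ref{coro:rate}(ii),
\[
\TV{\mathcal L_{X_t}-\pi}\le(1-\epsilon)^{t/2}+Cme^{-ct/T'} .
\]
\end{Coro}

\begin{proof}
As in \cite{AW}, condition on the last resampling round $s\le t$. With probability at least $1-(1-\epsilon)^{t/2}$, it exists and $s>t/2$. The run used at round $s$ then has budget $n>t/8$, and $X_t$ has conditional law $(\E\wh\theta_n)P^{t-s}$. Since $\pi P=\pi$, this law is within $e_n$ of $\pi$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}\label{sec:proof}

The algorithm is unchanged when $\wt w_\ell$ is multiplied by a constant, so we assume $\wt w_\ell=w_\ell$. Put
\[
D=T/m=B(m+\tau/m),\qquad \bar P=P_0^m,\qquad Z_\ell=\bar w_1\cdots\bar w_\ell,\quad Z_0=1 .
\]
Then $N/D$ lies between $n/(12T)$ and $n/(6T)$. For bounded $\varphi$ define $\psi_\varphi=\sum_{k\ge1}(\bar P^k\varphi-\pi_0(\varphi))$. By A1, the $k$th term is bounded by $2^{-\lfloor km/\tau\rfloor}{\rm osc}(\varphi)$. Hence
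\begin{equation}\label{eq:poisson}
|\psi_\varphi|_\infty\le\frac{3\tau}m\,{\rm osc}(\varphi),\qquad \bar P(\varphi+\psi_\varphi)=\psi_\varphi+\pi_0(\varphi).
\end{equation}

Lemmas~\ref{lem:conc} and~\ref{lem:pop} show that aborted runs are rare. Lemma~\ref{lem:family} bounds the number of descendants of one auxiliary state. Lemma~\ref{lem:key}, the main step, shows that each $U_i$ reduces the bias by a factor of order $D/a_i$.

\begin{Lem}\label{lem:conc}
Let $0\le h\le B$ and $\pi_0(h)=1$. For the chain with kernel $\bar P$, from any starting state,
\[
\PP\Big(\Big|\frac1k\sum_{i=1}^kh(Y_i)-1\Big|>\frac14\Big)\le4e^{-ck/D},\qquad k\ge1 .
\]
\end{Lem}

\begin{proof}
Let $t=\pm c_0/D$, $b=1+{\rm sign}(t)/16$ and $u=1+bt\psi_h$. We have $h\le D$ and $|\psi_h|_\infty\le3D$. So for a small universal $c_0$, the function $u$ is positive, $\sup u\le2\inf u$, and
\[
|(1+th)u-1|\le\tfrac1{16},\qquad |b/u-1|\le\tfrac18 .
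\]
From $e^x\le1+x+x^2$ for $|x|\le1$ we get $e^{th}u\le u+th(1+th)u\le u+bth$. By \eqref{eq:poisson},
\[
\bar P(e^{th}u)\le1+bt\,\bar P(\psi_h+h)=u+bt\le u\,e^{t+|t|/8}.
\]
Iterating gives $\E\exp\{t\sum_{i\le k}h(Y_i)\}\le2e^{k(t+|t|/8)}$. Markov's inequality, applied with both signs of $t$, completes the proof.
\end{proof}

In the analysis we ignore the limits on list lengths and let the construction continue. Let $\mathcal E$ be the event that $1/2\le Z_\ell\le3/2$ for all $\ell\le m$. It depends only on the pilot.

\begin{Lem}\label{lem:pop}
We have $\PP(\mathcal E^c)\le Cme^{-cN/D}$. Further, fix a pilot for which $\mathcal E$ holds, and start the list with $N'\ge1$ successive states of the $\bar P$-chain, from any starting state. With probability at least $1-Cme^{-cN'/D}$, the list has between $N'/3$ and $3N'$ entries at every level.
\end{Lem}

\begin{proof}
We treat the pilot and the list together, writing $N$ also for $N'$. Let $\gamma_\ell=(Z_\ell/N)\sum_x\delta_x$, where the sum is over the points at level $\ell$. Condition on the earlier levels, which determine $Z_\ell$, and suppose that $Z_\ell>0$. The pilot at level $\ell$ consists of $N$ independent draws from $\gamma_{\ell-1}Q_\ell/Z_\ell$. The list, with its order ignored, is a Poisson process with intensity $N\gamma_{\ell-1}Q_\ell/Z_\ell$. In both cases, for bounded $g$ and real $t$,
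\begin{equation}\label{eq:mgf}
\log\E\big[e^{t\gamma_\ell(g)}\mid\text{earlier levels}\big]\le\frac N{Z_\ell}\,\gamma_{\ell-1}Q_\ell\big(e^{tZ_\ell g/N}-1\big).
\end{equation}

Fix $k\le m$ and put $M_\ell=\gamma_\ell(h_{\ell,k})$ for $\ell\le k$. Then $\gamma_{\ell-1}Q_\ell h_{\ell,k}=M_{\ell-1}$. Stop this process at time $\ell-1$, where $\ell$ is the first index such that $M_{\ell-1}$ or $Z_\ell$ lies outside $[1/2,3/2]$. Let $M^*$ be its final value. For $|t|\le N/(2B)$, \eqref{eq:mgf} shows that each increment before stopping satisfies
\[
\log\E\big[e^{t(M_\ell-M_{\ell-1})}\mid\text{earlier levels}\big]\le\frac{t^2Z_\ell BM_{\ell-1}}N\le\frac{3t^2B}N .
\]
Taking $t=\pm N/(24Bm)$ gives $\PP(|M^*-M_0|>1/4)\le2e^{-N/(192Bm)}$. Apply Lemma~\ref{lem:conc} to $M_0$ and take a union bound over $k$. Outside an event of probability $Cme^{-cN/D}$, we then have $M^*\in[1/2,3/2]$ for every $k$. Suppose that this is so.

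For the pilot, suppose that there is a first index $k$ with $Z_k\notin[1/2,3/2]$. For this $k$ we have $M_{k-1}=\gamma_{k-1}(w_k)=Z_k$. The process therefore stops at a value outside $[1/2,3/2]$, which is a contradiction. Hence $\mathcal E$ holds.

For the list, all $Z_\ell$ lie in $[1/2,3/2]$, so no process is stopped early. The length at level $k$ is $NM_k/Z_k$, which lies in $[N/3,3N]$.
\end{proof}

From now on we condition on a pilot for which $\mathcal E$ holds. Relabel $Y_N,Y_{N+1},\dots$ as $Y_0,Y_1,\dots$ and continue the chain forever. The {\it family} of $Y_i$, $i\geq1$, is the ordered list of its descendants at level $m$. Let $L_i$ be its length. Given the chain, the families are independent, and the law of the $i$th depends only on $Y_i$.

By Lemma~\ref{lem:pop}, the concatenation of the families is almost surely an infinite sequence $\zeta_1,\zeta_2,\dots$. It extends the last list of the algorithm. By the same lemma, the index $\sigma_j$ of the family containing $\zeta_j$ has finite mean, from every starting state.

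A point $x$ at level $\ell$ has on average
\[
g_\ell(x)=Z_\ell\,h_{\ell,m}(x)/Z_m\le3B
\]
descendants at level $m$. Put $\lambda=1/(18D)$.

\begin{Lem}\label{lem:family}
$\E[e^{\lambda L_i}-1\mid Y_i]\le6\lambda\,g_0(Y_i)$.
\end{Lem}

\begin{proof}
Let $u_\ell(x)=\E e^{\lambda L}-1$, where $L$ counts the level-$m$ descendants of a point $x$ at level $\ell$. Then $u_m=e^\lambda-1\le2\lambda$, and
\[
u_{\ell-1}=\exp(Q_\ell u_\ell/\bar w_\ell)-1,\qquad g_{\ell-1}=Q_\ell g_\ell/\bar w_\ell .
\]
We claim that $u_\ell\le2\lambda e^{(m-\ell)/m}g_\ell$. If this holds at level $\ell$, then
\[
v:=Q_\ell u_\ell/\bar w_\ell\le2\lambda e^{(m-\ell)/m}g_{\ell-1}\le6e\lambda B\le1/m .
\]
So $u_{\ell-1}=e^v-1\le ve^{1/m}$, which is the claim at level $\ell-1$. The case $\ell=0$ proves the lemma.
\end{proof}

\begin{Lem}\label{lem:key}
If $|f|_\infty\le1$, then $|\E f(\zeta_J)-\pi(f)|\le C\prod_{i=1}^r\min\{1,CD/a_i\}$.
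\end{Lem}

\begin{proof}
{\it Step 1: a Markov chain.} Consider states $s=(y;x_1,\dots,x_L)$, and write $|s|=L$. Let $S_i$ consist of $Y_i$ and its family, which may be empty. Let $\Xi_j$ consist of $Y_{\sigma_j}$ and the part of its family that starts at $\zeta_j$. Then $(\Xi_j)_{j\geq1}$ is a Markov chain on the states with $|s|\ge1$. Its kernel $K$ deletes $x_1$ if $|s|\ge2$. If $|s|=1$, it runs the chain $(S_i)$ from $y$ until the first nonempty family.

For a function $F$ on these states, put $\|F\|=\sup_s|F(s)|e^{-\lambda|s|}$ and
\[
F^+(s)=\sum_{i=1}^{L}F(y;x_i,\dots,x_L),\qquad \varphi_F(y)=\E[F^+(S_1)\mid Y_1=y],
\]
with $F^+(s)=0$ when $L=0$. Summing a geometric series, and then using Lemma~\ref{lem:family}, gives
\begin{equation}\label{eq:Fplus}
|F^+(s)|\le\frac2\lambda\big(e^{\lambda|s|}-1\big)\|F\|,\qquad|\varphi_F|\le12\,g_0\|F\| .
\end{equation}
Define $\nu(F)=Z_m\pi_0(\varphi_F)$. Since $Z_m\pi_0(g_0)=1$, we have $\nu(1)=1$ and $|\nu(F)|\le12\|F\|$. If $F(s)=f(x_1)$, then $\varphi_F=Q_1\cdots Q_mf/Z_m$, and so $\nu(F)=\pi(f)$. This identity is exact, whatever errors the pilot has made.

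{\it Step 2: Poisson's equation.} Let $\|F\|<\infty$ and $\nu(F)=0$. Put $\psi=\psi_{\varphi_F}$ and $H(s)=F^+(s)+\psi(y)$, also for empty families. By \eqref{eq:poisson} and \eqref{eq:Fplus}, both $|\psi|_\infty$ and $\|H\|$ are at most $CD\|F\|$, and
\begin{equation}\label{eq:mart}
\E[H(S_i)\mid S_1,\dots,S_{i-1}]=\bar P(\varphi_F+\psi)(Y_{i-1})=\psi(Y_{i-1}).
\end{equation}

We claim that $H-KH=F$. This is immediate when $|s|\ge2$. When $|s|=1$, we must show that $\E H(S_{\sigma_1})=\psi(y)$ for the chain started at $Y_0=y$. For $i<\sigma_1$ we have $H(S_i)=\psi(Y_i)$. So \eqref{eq:mart} gives, by induction on $k$,
\[
\E[H(S_{\sigma_1});\sigma_1\le k]+\E[\psi(Y_k);\sigma_1>k]=\psi(y).
\]
By \eqref{eq:Fplus} and Lemma~\ref{lem:family}, $\E|F^+(S_{\sigma_1})|\le CB\|F\|\,\E\sigma_1<\infty$. Letting $k\to\infty$ proves the claim.

Now set $\G F=H-\nu(H)$. For a universal constant $C_1$,
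\begin{equation}\label{eq:G}
(I-K)\G F=F,\qquad\nu(\G F)=0,\qquad\|\G F\|\le C_1D\|F\| .
\end{equation}
In particular, $\G$ can be iterated.

{\it Step 3: a moment bound.} Fix $j$, write $\sigma=\sigma_j$, and let $v=1+\E\sum_{i\le\sigma}(e^{\lambda L_i}-1)$. The event $\{\sigma\ge i\}$ is determined by $S_1,\dots,S_{i-1}$. Hence, by Lemma~\ref{lem:family},
\[
v\le1+6\lambda\,\E\sum_{i\le\sigma}g_0(Y_i)=1+6\lambda\,\E\sum_{i\le\sigma}L_i\le1+6\lambda j+6\lambda\,\E L_\sigma .
\]
The first inequality shows that $v$ is finite. By Jensen's inequality, $\lambda\E L_\sigma\le\log\E e^{\lambda L_\sigma}\le\log v$. Thus $v\le1+6\lambda j+6\log v$, and
\begin{equation}\label{eq:moment}
\E e^{\lambda|\Xi_j|}\le v\le C(1+j/D).
\end{equation}

{\it Step 4: averaging.} By \eqref{eq:G}, $\E F(\Xi_j)=\E\,\G F(\Xi_j)-\E\,\G F(\Xi_{j+1})$ whenever $\|F\|<\infty$ and $\nu(F)=0$. The average over $U_i$ therefore telescopes:
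\begin{equation}\label{eq:tele}
\E F(\Xi_{j+U_i})=\frac1{a_i}\Big(\E\,\G F(\Xi_j)-\E\,\G F(\Xi_{j+a_i})\Big).
\end{equation}
Take $F(s)=f(x_1)-\pi(f)$, so that $\|F\|\le2$. Condition on those $U_i$ with $a_i<2C_1D$. Apply \eqref{eq:tele} to the others one at a time, with $F,\G F,\G^2F,\dots$ in turn. Each application doubles the number of terms, divides by $a_i$, and multiplies the norm by at most $C_1D$. All indices that occur are at most $1+N/3$. So \eqref{eq:moment} gives
\[
|\E F(\Xi_J)|\le C\Big(1+\frac ND\Big)\prod_{i=0}^r\min\Big\{1,\frac{2C_1D}{a_i}\Big\}.
\]
Since $a_0\ge N/12$, the factor with $i=0$ absorbs $1+N/D$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Let $|f|_\infty\le1$. By Lemma~\ref{lem:pop}, outside an event of probability $Cme^{-cn/T}$, the event $\mathcal E$ holds and the run is not aborted. In that case $\wh\theta_n(f)=\sum_j\PP(J=j)f(\zeta_j)$. Lemma~\ref{lem:key} now gives \eqref{eq:bias}.

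For \eqref{eq:mse} we may assume $N\ge D$, since otherwise the bound is trivial. Again condition on a pilot in $\mathcal E$. Take $F(s)=f(x_1)-\pi(f)$, with $H$ and $\psi$ as in Step 2. If the run is not aborted, $\wh\theta_n(f)-\pi(f)$ is a convex combination of averages of $F(\Xi_j)$ over $a_0$ consecutive indices, all within the first $N$ families. Its absolute value is therefore at most $2A/a_0$, where
\[
A=\max_{k\le N}\Big|\sum_{i\le k}F^+(S_i)\Big|+2\max_{i\le N}L_i .
\]
By \eqref{eq:mart}, the variables $d_i=H(S_i)-\psi(Y_{i-1})$ are martingale differences, and
\[
\sum_{i\le k}F^+(S_i)=\sum_{i\le k}d_i+\psi(Y_0)-\psi(Y_k).
\]
Since $|F^+(S_i)|\le2L_i$,
\[
\E d_i^2=\E H(S_i)^2-\E\psi(Y_{i-1})^2\le4\E L_i^2+4|\psi|_\infty\E L_i+\E\psi(Y_i)^2-\E\psi(Y_{i-1})^2 .
\]
Lemma~\ref{lem:family} gives $\E L_i^2\le CD\,\E L_i$. Equation \eqref{eq:poisson}, applied to $h_{0,m}$, gives $\sum_{i\le N}\E L_i\le2(N+6D)$. Hence $\sum_{i\le N}(\E d_i^2+\E L_i^2)\le CDN$. By Doob's inequality $\E A^2\le CDN$, and \eqref{eq:mse} follows.
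\end{proof}

\subsection{Geometrically ergodic auxiliary chains}\label{sec:geo}

Geometric convergence does not require uniform ergodicity. Consider the following condition.
\begin{itemize}
\item[\bf A3] There are a $\pi_0$-integrable $V\ge1$ and constants $C<\infty$, $\rho<1$ such that, for all $k$ and all $|\varphi|\le V$,
\[
|P_0^k\varphi-\pi_0(\varphi)|\le C\rho^kV,\qquad P_0^kV^2\le CV^2 .
\]
\end{itemize}
It holds for an irreducible aperiodic chain with geometric drift to a small set, with $V$ the square root of the drift function \cite[Chapters 15--16]{MT}.

\begin{Prop}
Assume A2 and A3. For all sufficiently small $b>0$, Algorithm~\ref{algo} with $r=\lfloor bn\rfloor$ equal widths satisfies $\|\E\wh\theta_n-\pi\|_{\rm TV}\le CV(y_0)^2e^{-cn}$. The constants depend on the ladder and on $b$.
\end{Prop}

\begin{proof}
We repeat Section~\ref{sec:proof} with $D=Bm$. On the Banach space of functions bounded by a multiple of $V$, the operator $\varphi\mapsto\bar P(e^{th}\varphi)$ is analytic in $t$. At $t=0$ it has the simple eigenvalue $1$, and the rest of its spectrum lies in a smaller disc. By analytic perturbation of a simple isolated eigenvalue \cite[Chapter VII]{Ka}, for small real $t$ its $k$th power has norm at most $C(1+t\pi_0(h)+Ct^2)^k$. So Lemmas~\ref{lem:conc} and~\ref{lem:pop} hold with an extra factor $CV(Y_0)$, where $Y_0$ is the starting state. Lemma~\ref{lem:family} is unchanged.

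In Lemma~\ref{lem:key}, use the weight $V(y)e^{\lambda|s|}$ in the norm. Then $|\varphi_F|$ and $|\psi|$ are at most $C\|F\|V$, so $|\nu(F)|$ and $\|\G F\|$ are at most $C\|F\|$. For $k\ge3j$ we have $\PP(\sigma_j>k)\le CV(Y_0)e^{-ck}$. Lemma~\ref{lem:family} and the Cauchy--Schwarz inequality give
\[
\E\sum_{i\le\sigma_j}V(Y_i)e^{\lambda L_i}\le CV(Y_0)\sum_{i\ge1}\PP(\sigma_j\ge i)^{1/2}\le Cj\,V(Y_0)^2 .
\]
This justifies the limit in Step 2 and replaces \eqref{eq:moment}. Step 4 bounds the conditional bias by $CNV(Y_0)^2(Cr/N)^r$, which is exponentially small when $b$ is small. Finally, average over the pilot and use $\E V(Y_0)^2\le CV(y_0)^2$.
\end{proof}

\section{Lower bounds for all samplers}\label{sec:lower}

We now allow any sampler in the sense of Section~\ref{sec:notation}. It may know $m$, $B$, $\tau$ and the family of ladders used in the proof.

Our ladders depend on a parameter $z$. The probability that the sampler returns a given mode extends to a holomorphic function of $z$, whose size is controlled by the budget. The target probability has a pole at a complex zero of the normalizing constant. The two functions therefore cannot be too close on a real interval.

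To quantify this we use the two-constants theorem \cite[Section 4.3]{Ra}. Let $\Omega\subset\mathbb C$ be a bounded convex domain, $I\subset\Omega$ a compact real interval of positive length, and $z_0\in\Omega\setminus I$. There is $\omega\in(0,1)$, depending only on $(\Omega,I,z_0)$, such that every bounded holomorphic $G$ on $\Omega$ satisfies
\begin{equation}\label{eq:two}
|G(z_0)|\le\Big(\sup_I|G|\Big)^\omega\Big(\sup_\Omega|G|\Big)^{1-\omega}.
\end{equation}

\subsection{The minimax rate}

\begin{Thm}\label{thm:lower}
Let $m,\tau\ge1$ and $B\ge8$. For every sampler with budget $n$ there is a ladder satisfying A1 and A2, with each $P_\ell$ reversible for $\pi_\ell$, on which the output $X$ satisfies
\[
\TV{\mathcal L_X-\pi}\ge c\exp\Big(-\frac{Cn}{B(\tau+m^2)}\Big).
\]
\end{Thm}

Put $I=[0,\log2]$ and $\Omega=\{z:|{\rm Re}\,z|<1,\ |{\rm Im}\,z|<4\}$.

\begin{Lem}\label{lem:pole}
Consider ladders indexed by $z\in I$ on a countable space. Suppose that they share $y_0$ and $\wt w_1,\dots,\wt w_m$, and that $\pi^z(A)=e^z/(1+e^z)$ for a fixed set $A$. Suppose also that every $P^z_\ell(x,y)$ extends holomorphically to $\Omega$, with
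\[
\sum_y|P_\ell^z(x,y)|\le e^\eta\qquad\text{for all }\ell,\ x\text{ and }z\in\Omega .
\]
Then every sampler with budget $n$ has error at least $ce^{-Cn\eta}$ for some $z\in I$.
\end{Lem}

\begin{proof}
We may assume that the sampler makes exactly $n$ steps. Fix its internal randomness. The query $(\ell_i,x_i)$ is then a function of the earlier answers $y_1,\dots,y_{i-1}$. The probability of an output in $A$ is a sum of products $\prod_{i\le n}P^z_{\ell_i}(x_i,y_i)$, over a set of answer sequences that does not depend on $z$.

Summing over $y_n,y_{n-1},\dots,y_1$ in turn shows that the absolute values of these products add up to at most $e^{n\eta}$ on $\Omega$. A bounded pointwise limit of holomorphic functions is holomorphic. After averaging over the internal randomness, $F(z)=\PP^z(X\in A)$ therefore extends holomorphically to $\Omega$, with $|F|\le e^{n\eta}$.

Let $\delta$ be the supremum of the error over $I$, and put $G(z)=(1+e^z)F(z)-e^z$. Then $|G|\le3\delta$ on $I$ and $|G|\le7e^{n\eta}$ on $\Omega$. At a point $z_0\in\Omega$ with $e^{z_0}=-1$ we have $G(z_0)=1$. So \eqref{eq:two} gives $1\le(3\delta)^\omega(7e^{n\eta})^{1-\omega}$, with $\omega$ universal.
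\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
We construct one family with $\eta=C/(Bm^2)$ and another with $\eta=C/(B\tau)$. Lemma~\ref{lem:pole}, applied to the family with the smaller $\eta$, proves the theorem.

{\it First family.} Let $\X=\{0,1\}\times\{0,1,2,\dots\}$, $p_0=2/B$ and $p_1=p_0e^{z/m}$. Define
\[
\pi_0(j,u)=\tfrac12(1-p_j)p_j^u,\qquad \pi_\ell=\pi_0(\,\cdot\mid u\ge\ell),\qquad \wt w_\ell(j,u)={\bf1}_{\{u\ge\ell\}} .
\]
Let $P_0(x,\cdot)=\pi_0$, so that A1 holds. For $\ell\ge1$, let $P_\ell$ keep the mode $j$ and redraw $u$ from $\pi_\ell(\cdot\mid j)$. Thus $u-\ell$ has the geometric law with ratio $p_j$.

With $b_\ell=p_0^\ell+p_1^\ell$, we have $\pi(j=1)=p_1^m/b_m=e^z/(1+e^z)$. For $z\in I$ and $\ell<k$, the inequality $b_k\ge p_0^{k-\ell}b_\ell$ gives
\[
h_{\ell,k}(j,u)=\frac{b_\ell}{b_k}\,p_j^{k-\ell-1}{\bf1}_{\{u>\ell\}}\le\frac{e^z}{p_0}\le B .
\]
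So A2 holds.

For $z\in\Omega$ we have $|p_1|\le2e/B<0.7$ and
\[
|1-p_1|^2=(1-|p_1|)^2+2|p_1|\Big(1-\cos\frac{{\rm Im}\,z}m\Big)\le(1-|p_1|)^2+\frac{16|p_1|}{m^2}.
\]
Hence
\[
\sum_u|(1-p_1)p_1^u|=\frac{|1-p_1|}{1-|p_1|}\le\exp\Big(\frac C{Bm^2}\Big).
\]
This bounds every row sum in Lemma~\ref{lem:pole}.

{\it Second family.} Let $\X=\{0,1\}$, $\pi_0(1)=q=e^z/(B+e^z)$, and
\[
P_0(x,\cdot)=(1-1/\tau)\delta_x+\pi_0/\tau .
\]
Then A1 holds, since $(1-1/\tau)^\tau\le1/2$. Take $\wt w_1(0)=1$ and $\wt w_1(1)=B$. Let $\wt w_\ell=1$ for $\ell\ge2$, and let $P_\ell$ be the identity for $\ell\ge1$. Then $\pi(1)=e^z/(1+e^z)$. Also $w_1\le\wt w_1\le B$, so A2 holds. For $z\in\Omega$ we have $|q|\le5/B$, and the row sums are at most $1+2|q|/\tau\le e^{10/(B\tau)}$.
\end{proof}

\subsection{Tempering with many modes}

In the first family above, $B$ is large because successive levels overlap poorly. By Remark~\ref{rem:local}, $B$ can also reflect the presence of modes with small mass. The next result shows that this is almost as costly, even when the overlap is good.

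\begin{Thm}\label{thm:modes}
Let $B\ge300$ and $m\ge4\log_2B$. Consider ladders satisfying A2 of the form $\pi_\ell(dx)\propto e^{-2^\ell E(x)}\mu(dx)$, in which $|w_\ell|_\infty\le2$, the kernel $P_0$ draws exactly from $\pi_0$, and each later $P_\ell$ draws exactly from $\pi_\ell$ restricted to the current mode. Every sampler with budget $n$ has, on some such ladder,
\[
\TV{\mathcal L_X-\pi}\ge c\exp\Big(-\frac{Cn\log^2B}{Bm^2}\Big).
\]
\end{Thm}

\begin{proof}
{\it The ladders.} Put $R=B/2$ and $\Delta=(\log_2R)/m\le1/4$. Let $\X=\{1,\dots,d\}\times(0,\infty)$, with energy $E(j,u)=u$. Each mode $j$ is either {\it light}, with $\alpha_j=1$, or {\it heavy}, with $\alpha_j=1-\Delta$. Let
\[
\mu(\{j\}\times du)=u^{\alpha_j-1}du/\Gamma(\alpha_j),\qquad\wt w_\ell(j,u)=e^{-2^{\ell-1}u}.
\]
Under $\pi_\ell$, mode $j$ has mass proportional to $2^{-\ell\alpha_j}$, and given $j$ the variable $2^\ell u$ has the Gamma law with shape $\alpha_j$. All modes have equal mass at level $0$. At level $m$, a heavy mode has $R$ times the mass of a light one.

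The normalizing constant falls by at most a factor $2$ per level, so $w_\ell\le2$. For $\ell<k$,
\[
h_{\ell,k}(j,u)=w_{\ell+1}(j,u)\,\pi_k(j)/\pi_{\ell+1}(j)\le2R=B .
\]
Let $\delta$ be the supremum of the error over all $d$ and all choices of heavy modes.

{\it The output probability.} Make each mode heavy independently with probability $p=z/(R-1)$, where $z\in[0,1]$. Let $F(z)$ be the resulting probability that the output lies in a heavy mode. If $\wh p$ is the fraction of heavy modes, their total mass under $\pi$ is $R\wh p/(1+(R-1)\wh p)$. This is an $R$-Lipschitz function of $\wh p$, so
\begin{equation}\label{eq:approx}
\Big|F(z)-\frac R{R-1}\,\frac z{1+z}\Big|\le\delta+\frac R{\sqrt d},\qquad z\in[0,1].
\end{equation}

Let $\E_0$ refer to the ladder in which all modes are light. Let $\Lambda_j$ be the likelihood ratio, heavy against light, of all energies drawn in mode $j$, and let $o$ be the mode of the output. The labels drawn by $P_0$ are uniform on every ladder. Hence
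\begin{equation}\label{eq:F}
F(z)=\E_0\Big[p\Lambda_o\prod_{j\ne o}(1-p+p\Lambda_j)\Big],
\end{equation}
which is a polynomial in $z$. We now bound it on the disc $|z|<2$.

{\it A majorant.} Put $\eta=32/(R-1)\le1/4$, so that $|p|\le\eta/16$. For $x>0$ define
\[
\Phi(x)=qx^{1+\eta}+(1-q)x^{-\eta},\qquad q=\frac{\eta+{\rm Re}\,p}{1+2\eta}\in\big[\,|p|,\tfrac12\,\big].
\]
We claim that
\begin{equation}\label{eq:major}
|p|x\le\Phi(x)\qquad\text{and}\qquad|1-p+px|\le\Phi(x).
\end{equation}
The first inequality follows from the first term of $\Phi$ when $x\ge1$, and from the second term when $x\le1$.

For the second inequality, put $\chi(x)=\min\{(x-1)^2,|x-1|\}$. We have $x^{1+\eta}\ge1+(1+\eta)(x-1)$, $x^{-\eta}\ge1-\eta\log x$, and $x-1-\log x\ge\chi(x)/4$. Therefore
\[
\Phi(x)-1-(x-1){\rm Re}\,p\ \ge\ (1-q)\eta\,(x-1-\log x)\ \ge\ 2|p|\chi(x).
\]
On the other hand, every complex $v$ satisfies $|1+v|-1-{\rm Re}\,v\le\min\{|v|^2/2,\,2|v|\}$. For $v=p(x-1)$ this is at most $2|p|\chi(x)$, which proves \eqref{eq:major}.

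{\it Growth per step.} Under $\E_0$, each step multiplies one $\Lambda_j$ by $\xi=S^{-\Delta}/\Gamma(1-\Delta)$. Here $S$ is standard exponential and independent of $j$ and of the past. The function
\[
s\mapsto\log\E\xi^s=\log\Gamma(1-s\Delta)-s\log\Gamma(1-\Delta)
\]
vanishes at $0$ and $1$, and its second derivative is at most $C\Delta^2$ on $[-1,2]$. So $\E\xi^{1+\eta}$ and $\E\xi^{-\eta}$ are at most $e^{C\eta\Delta^2}$, and $\E\Phi(x\xi)\le e^{C\eta\Delta^2}\Phi(x)$ for all $x$.

The product $\prod_j\Phi(\Lambda_j)$ starts at $1$. However the sampler chooses its steps, each step multiplies the expectation of this product by at most $e^{C\eta\Delta^2}$. By \eqref{eq:F} and \eqref{eq:major},
\[
|F(z)|\le\E_0\prod_j\Phi(\Lambda_j)\le e^{Cn\eta\Delta^2},\qquad|z|<2 .
\]

{\it Conclusion.} Let $G(z)=(1+z)F(z)-Rz/(R-1)$. Then $G(-1)\ge1$, and $|G|\le6e^{Cn\eta\Delta^2}$ on the disc. By \eqref{eq:approx}, $|G|\le2(\delta+R/\sqrt d)$ on $[0,1]$. Apply \eqref{eq:two} and let $d\to\infty$. This gives $\delta\ge ce^{-Cn\eta\Delta^2}$, and $\eta\Delta^2\le C\log^2B/(Bm^2)$.
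\end{proof}

\begin{Rem}\label{rem:pf}
Fix $B=300$ in this construction, and regard $P_0,\dots,P_{m-1}$ as a reference process. Take the product of all the factors $2\wt w_\ell$ as the terminal reward, and the running product as an approximate value function. It is within a factor $R$ of the true value function, and the true value grows by at most a factor $2R$ in one transition. These are the hypotheses considered in \cite{G}. If the reference process is accessed by simulation, Theorem~\ref{thm:modes} shows that a small constant error requires order $m^2$ transitions, with or without lookahead. A particle filter therefore needs order $m$ particles.
\end{Rem}

\begin{thebibliography}{99}\small

\bibitem{AV} D. Aldous and U. Vazirani. ``Go with the winners'' algorithms. {\it Proc. 35th FOCS}, 1994.

\bibitem{ADMR} C. Andral, R. Douc, H. Marival and C. P. Robert. The importance Markov chain. {\it Stochastic Process. Appl.} 171, 2024. arXiv:2207.08271.

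\bibitem{ALV} C. Andrieu, A. Lee and M. Vihola. Uniform ergodicity of the iterated conditional SMC and geometric ergodicity of particle Gibbs samplers. {\it Bernoulli} 24, 2018.

\bibitem{A09} Y. F. Atchad\'e. Resampling from the past to improve on MCMC algorithms. {\it Far East J. Theor. Stat.} 27, 2009. arXiv:math/0605452.

\bibitem{AW} Y. Atchad\'e and Y. Wang. On the convergence rates of some adaptive Markov chain Monte Carlo algorithms. {\it J. Appl. Probab.} 52, 2015.

\bibitem{BR} G. Cardoso, S. Samsonov, A. Thin, E. Moulines and J. Olsson. BR-SNIS: bias reduced self-normalized importance sampling. arXiv:2207.06364, 2022.

\bibitem{DY} S. Das and J. A. Yorke. Super convergence of ergodic averages for quasiperiodic orbits. {\it Nonlinearity} 31, 2018.

\bibitem{DMD} P. Del Moral and A. Doucet. Interacting Markov chain Monte Carlo methods for solving nonlinear measure-valued equations. {\it Ann. Appl. Probab.} 20, 593--639, 2010.

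\bibitem{G} N. Golowich, F. Chen, D. Rohatgi, R. Singhal, C. Domingo-Enrich, D. J. Foster and A. Krishnamurthy. Reject, resample, repeat: understanding parallel reasoning in language model inference. arXiv:2603.07887, 2026.

\bibitem{Ka} T. Kato. {\it Perturbation Theory for Linear Operators}. Second edition, Springer, 1976.

\bibitem{Ko} V. Kolmogorov. A faster approximation algorithm for the Gibbs partition function. {\it Proc. 31st COLT}, 2018.

\bibitem{KZW} S. C. Kou, Q. Zhou and W. H. Wong. Equi-energy sampler with applications in statistical inference and statistical mechanics. {\it Ann. Statist.} 34, 1581--1619, 2006.

\bibitem{LDL} A. Lee, A. Doucet and K. {\L}atuszy\'nski. Perfect simulation using atomic regeneration with application to sequential Monte Carlo. arXiv:1407.5770, 2014.

\bibitem{LW} L. Lov\'asz and P. Winkler. Efficient stopping rules for Markov chains. {\it Proc. 27th STOC}, 1995.

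\bibitem{MS} J. Mathews and S. C. Schmidler. Finite sample complexity of sequential Monte Carlo estimators on multimodal target distributions. arXiv:2208.06672, 2022.

\bibitem{MT} S. Meyn and R. L. Tweedie. {\it Markov Chains and Stochastic Stability}. Second edition, Cambridge University Press, 2009.

\bibitem{NP} \c S. Nacu and Y. Peres. Fast simulation of new coins from old. {\it Ann. Appl. Probab.} 15, 2005.

\bibitem{Ra} T. Ransford. {\it Potential Theory in the Complex Plane}. Cambridge University Press, 1995.

\bibitem{SW} S. C. Schmidler and D. B. Woodard. Lower bounds on the convergence rates of adaptive MCMC methods. ORIE technical report, Cornell University.

\bibitem{Sch} N. Schweizer. Non-asymptotic error bounds for sequential MCMC methods in multimodal settings. arXiv:1205.6733, 2012.

\end{thebibliography}

\end{document}
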